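# A Dimension-Free Stable Physics-Informed Loss for Hamilton–Jacobi–Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study physics-informed learning of Hamilton–Jacobi–Bellman (HJB) equations in dimension $n$. Wang et al. [WLHW22] showed that the $L^p$ residual loss can be unstable unless $p$ grows linearly with $n$, and such norms cannot in general be estimated from polynomially many samples. This leaves a basic question: *Is some average-case loss, on a fixed collocation distribution, stable in every dimension?*

We show that the answer is yes. It suffices to subtract the predicted initial value from the residual loss, as in approximate linear programming. Suppose the collocation distribution covers the optimal trajectories. Then, for every $p\ge1$ and every HJB equation with a classical solution, the excess loss controls the value and gradient errors along those trajectories, with absolute constants.

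Our main theorem bounds the closed-loop cost of the learned feedback, even though its own trajectories need not be covered. It applies to strongly convex control costs, to the power Hamiltonians of [WLHW22], and to bang-bang control with a margin. A converse matches it up to logarithms. The loss is convex in the value function, so stochastic gradient descent finds a near-optimal controller in polynomially many steps for linear and kernel models. In contrast, losses built from absolute residuals alone can require $e^{\Omega(n)}$ collocation points.

## 1 Introduction

Physics-informed learning solves a partial differential equation by minimizing its residual at sampled collocation points [SS18, RPK19]. It is attractive for stochastic control because it needs neither a grid nor simulation of the controller being trained. Its justification rests on *stability*: a function with nearly minimal loss should be close to the solution, and its feedback should be nearly optimal.

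For HJB equations this justification fails in high dimension. Wang et al. [WLHW22] studied
$$\partial_tu+\tfrac{\varsigma^2}{2}\Delta u-\sum_{i=1}^nA_i|\partial_iu|^{c_i}=\varphi,\qquad A_i>0,\ c_i>1. \tag{1}$$
They proved stability of the $L^p$ residual for $p$ of order $n$, and gave an instance that is unstable for every $p<n/4$. They therefore proposed adversarial training of the $L^\infty$ loss. Evaluating that loss is itself a global optimization problem in $n$ variables. To our knowledge, it has remained open whether a loss that averages over fixed collocation points can be stable uniformly in the dimension.

We resolve this question in two parts. First, reweighting or reshaping the absolute residual cannot work, even if the collocation points come from the optimal trajectories. Second, one linear term repairs the loss, both for the solution and for the controller derived from it. Appendix A discusses further related work.

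## 2 Results Overview

**Lower bound (Section 4).** A single softplus neuron solves a quadratic HJB equation exactly in the interior. It violates the terminal condition by at most $e^{-n}$ on all but a $2e^{-n}$ fraction of the collocation distribution. Yet its value error and the suboptimality of its feedback are both $\Omega(n)$.

**Upper bound: stability of a conservative loss (Section 5).** Let $R_u$ be the residual of a candidate $u$, and let $\rho(u)$ be its predicted initial cost. We consider
$$\mathcal L(u)=-\rho(u)+\lambda\|R_u^-\|_{L^p(\mu)},\qquad R_u^-=\max\{-R_u,0\}. \tag{2}$$
The excess loss dominates a quantity $\mathrm{Gap}(u)$, which controls the value and gradient errors. This step needs no assumption on the Hamiltonian.

**From the loss to the controller (Section 6).** Suppose, for example, that total costs lie in $[0,B]$ and the control cost is $\kappa$-strongly convex on a compact convex action set. If the control enters through the noise channels, the feedback $a_u$ of every candidate satisfies
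$$\underbrace{J(a_u)-J^\star}_{\text{suboptimality}}\ \le\ \Big(7+\frac{44B}{\kappa}\Big)\underbrace{\big(\mathcal L(u)-\mathcal L(u^\star)\big)}_{\text{excess loss}}. \tag{3}$$
The general theorem allows unbounded costs and much weaker curvature.

**Finite samples (Section 7).** With $N$ collocation points, the gap decays as $1/N$ for finite classes and as $1/\sqrt N$ for Hilbert-space models. The resulting rates for the controller are minimax optimal in $N$, the coverage and the size of the model.

### 2.1 Comparison with prior work

**Stability of residual losses.** The positive result of [WLHW22] is local and needs an exponent that grows with $n$. Ours holds for every candidate and every exponent, including $p=1$ and $p=2$. We measure errors along optimal trajectories, whereas they use Sobolev norms on $\mathbb R^n$.

**Approximate linear programming.** The objective (2) is not new. It penalizes the constraints of the subsolution linear program [FV89, dFVR03, HVR11]. For $p=1$ it is the continuous-time form of the smoothed program of [DFM12].

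With constraints sampled along optimal trajectories, [dFVR04, DFM12] bound the *value* error, and Theorem 3(b) is an analogue of those bounds. The *policy* bounds of [dFVR03, DFM12] weight errors by the learned policy's own occupancy, which is unknown during training. Inequality (3) removes this circularity for diffusions.

**Pessimism in offline reinforcement learning.** In discrete time, [CJ22, LSW26] use pessimism to show that optimal actions are nearly greedy for the learned function. Theorem 3(a) is the continuous-time version of the identity behind that step. Liu et al. [LSW26] also prove a second-order performance difference lemma, which bounds suboptimality under the optimal occupancy alone in regularized problems.

The constants in those results grow with the number of time steps, so they do not pass to the diffusion limit. We instead use the noise to control the gradient error, and then apply a stopped change of measure.

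## 3 Notation and Setting

**Controlled diffusions.** The state $X_t\in\mathbb R^n$ and the cost are
$$dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,\qquad J(a)=\mathbb E\Big[\int_0^T\ell(t,X_t,a_t)\,dt+g(X_T)\Big].$$
Actions lie in a closed set $\mathcal A\subseteq\mathbb R^k$, and $b,\sigma,\ell,g$ are continuous. The initial law $\rho$ has compact support. Controls are understood in the weak sense. A control is *admissible* if $\sup_t|X_t|$ has all moments and $\int_0^T|\ell|\,dt$ is integrable.

**Residuals.** A *candidate* is a function $u\in C^{1,2}([0,T]\times\mathbb R^n)$ of polynomial growth. Write
$$\mathcal D^au=\partial_tu+b\cdot\nabla u+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2u),\qquad \rho(u)=\mathbb E_{x\sim\rho}\,u(0,x).$$
We use one symbol for the interior and terminal residuals:
$$R_u(t,x)=\inf_{a\in\mathcal A}\{\ell(t,x,a)+\mathcal D^au(t,x)\}\quad(t<T),\qquad R_u(T,x)=g(x)-u(T,x).$$
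We assume the infimum is finite, and write $R_u^\pm=\max\{\pm R_u,0\}$.

**Assumption 1 (Classical solution).** Some candidate $u^\star$ has $R_{u^\star}\equiv0$. A measurable feedback $a^\star(t,x)$ attains the infimum for $u^\star$ and defines an admissible control.

This assumption is in force throughout. By the verification theorem, $a^\star$ is optimal and its cost is $J^\star=\rho(u^\star)$. Denote its law by $\mathbb P^\star$, and its occupancy measure by
$$d^\star(f)=\mathbb E^\star\Big[\int_0^Tf(t,X_t)\,dt+f(T,X_T)\Big].$$

**Definition 1 (Coverage).** For a collocation distribution $\mu$ on $[0,T]\times\mathbb R^n$, let $w$ be the density of $d^\star$ with respect to $\mu$, and set $C_q=\|w\|_{L^q(\mu)}$. If there is no density, set $C_q=\infty$.

Coverage involves only the one-time marginals of one control. It is independent of the dimension in the following two situations.

- The collocation states come from unlabeled trajectory logs, of which a fraction $1/C$ is optimal. Then $C_\infty\le(T+1)C$.
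- The optimal process is a mixture of Brownian bridges ending at a target law $\pi$, as in diffusion samplers. Collocating on bridges to samples from $\nu$ gives $C_\infty\le(T+1)\|d\pi/d\nu\|_\infty$. The density of $\nu$ need not be known.

## 4 A Lower Bound for Residual Losses

Fix $\gamma\ge1$ and consider
$$dX_t=a_t\,dt+dW_t,\quad X_0=0,\quad T=1,\quad \mathcal A=[-4\gamma,4\gamma]^n,\quad \ell=\tfrac12|a|^2,\quad g=0. \tag{4}$$
Here $u^\star=0$, and every control has cost in $[0,8\gamma^2n]$.

**Theorem 1.** Let $\mu$ be any distribution with $\mu(|x|>\gamma\sqrt n)\le e^{-n}$. Problem (4) has two candidates with the following properties.

1. The candidate $u_{\rm good}$ is uniformly within $2e^{-n}$ of $u^\star$, and its feedback is optimal.
2. The candidate $u_{\rm bad}$ has $|u_{\rm bad}(0,0)-J^\star|\ge n$, and its feedback has suboptimality at least $3\gamma^2n$.
3. With probability at least $1-2Ne^{-n}$, we have $|R_{u_{\rm bad}}|\le|R_{u_{\rm good}}|$ at all of $N$ points drawn from $\mu$. The inequality is strict at terminal points.

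*Proof sketch.* The function $-\log(1+e^{\theta\cdot x-|\theta|^2t/2+n})$ solves the interior equation exactly. It predicts a large terminal reward far away in direction $\theta$, and its feedback pursues that reward. For a suitable sign pattern of $\theta$, the collocation points almost never land there. Appendix B gives the details. ∎

Unless $N=\Omega(e^n)$, therefore, no loss that is nondecreasing in the absolute residuals is likely to prefer $u_{\rm good}$. With $\gamma=3$, the theorem applies to the normalized optimal occupancy itself.

## 5 Stability of the Conservative Loss

The candidate $u_{\rm bad}$ underestimates the cost, and the term $-\rho(u)$ in (2) charges it for doing so. Define
$$\mathrm{Gap}(u)=J^\star-\rho(u)+2\,d^\star(R_u^-).$$

**Lemma 2.** If $1/p+1/q=1$ and $\lambda\ge2C_q$, then $\mathrm{Gap}(u)\le\mathcal L(u)-\mathcal L(u^\star)$. Moreover, for every $\lambda>0$,
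$$\mathrm{Gap}(u)\le J^\star-\rho(u)+\lambda\|R_u^-\|_{L^2(\mu)}^2+C_2^2/\lambda. \tag{5}$$

Both statements remain true with $|R_u|$ in place of $R_u^-$, so the usual two-sided penalty may be used. The one-sided loss has the advantage of being convex in $u$, because $R_u$ is an infimum of affine functions of $u$.

For $t<T$, let $A_u=\ell(\cdot,a^\star)+\mathcal D^{a^\star}u-R_u\ge0$. It measures how far the optimal action is from being greedy for $u$. Write $\sigma_\star=\sigma(\cdot,a^\star)$.

**Theorem 3 (Stability).** For every candidate $u$ and every $s>0$, the error $h=u^\star-u$ satisfies:

**(a)** $\displaystyle \mathrm{Gap}(u)=d^\star(|R_u|)+\mathbb E^\star\int_0^TA_u\,dt$.

**(b)** $\displaystyle \sup_t\mathbb E^\star|h(t,X_t)|\le\mathrm{Gap}(u)$, and $\displaystyle\ \mathbb P^\star\big(\sup_t|h(t,X_t)|\ge s\big)\le\mathrm{Gap}(u)/s$.

**(c)** $\displaystyle \mathbb E^\star\min\Big\{s^2,\int_0^T|\sigma_\star^\top\nabla h|^2\,dt\Big\}\le2s\,\mathrm{Gap}(u)$.

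The theorem covers fully nonlinear and degenerate equations. Part (c) needs no curvature. An error that stays small along a noisy path has small quadratic variation, and hence a small gradient in the noisy directions.

## 6 Bounding the Cost of the Learned Feedback

Theorem 3 says nothing about states that the optimal process rarely visits, although the learned feedback may visit them. To control this effect, we assume in this section that the control enters through the noise channels:
$$dX_t=b_0(t,X_t)\,dt+\sigma(t,X_t)(a_t\,dt+dW_t). \tag{6}$$
Here $b_0$ and $\sigma$ are Lipschitz in $x$, uniformly in $t$. The matrix $\sigma$ may be degenerate.

Let $H(t,x,z)=\min_a\{\ell(t,x,a)+a\cdot z\}$. We assume there is a measurable minimizer $\alpha(t,x,z)$ that is bounded on bounded sets. Put
$$z_u=\sigma^\top\nabla u,\qquad z^\star=z_{u^\star},\qquad a_u(t,x)=\alpha(t,x,z_u(t,x)).$$

### 6.1 A closed-loop bound

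When costs are unbounded, the plain feedback can be arbitrarily bad even as the gap tends to zero (Appendix B). However, a controller can evaluate its own residual while it runs, and can stop trusting $u$ when the residual grows.

Suppose a fallback control is available from any $(t,x)$, with expected remaining cost at most $\bar V(t,x)$. Assume that $\bar V$ is known and continuous, with $\bar V(T,\cdot)\ge g$. Let $O$ be an open ball containing the support of $\rho$, and choose $B>0$ such that $\bar V-u^\star\le B$ on $[0,T]\times\bar O$.

**Definition 2 (Guarded feedback).** Set
$$Y_t=\int_0^tR_u^+(t',X_{t'})\,dt'+(\bar V-u)^+(t,X_t),\qquad \tau=\inf\{t:Y_t\ge2B\text{ or }X_t\notin O\}\wedge T.$$
The control $\hat a_u$ follows $a_u$ until $\tau$, and follows the fallback afterwards.

We also need the optimal action to be insensitive to small gradient errors. The condition is imposed only at the true gradient.

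**Definition 3 (Calmness).** Let $\kappa>0$, and let $r(t,x)\ge0$ be measurable. The problem is $(r,\kappa)$-*calm* if
$$|\alpha(t,x,z)-a^\star(t,x)|\le r(t,x)+|z-z^\star(t,x)|/\kappa\qquad\text{for all }t,x,z.$$
In that case, define
$$\xi=\inf_{v>0}\Big\{\mathbb P^\star\Big(\int_0^Tr^2\,dt>v\Big)+e^{-1/(8v)}\Big\}.$$

**Theorem 4 (Main theorem).** If the problem is $(r,\kappa)$-calm, then every candidate $u$ satisfies
$$J(\hat a_u)-J^\star\le\Big(7+\frac{44B}{\kappa}\Big)\mathrm{Gap}(u)+6B\xi+3B\,\mathbb P^\star(X\text{ leaves }O).$$

No norm of $u$ or of its derivatives appears. For bounded costs the guard is unnecessary.

**Corollary 5.** Suppose in addition that $\mathcal A$ is compact, $\ell,g\ge0$, and $T\sup\ell+\sup g\le B$. Then
$$J(a_u)-J^\star\le(7+44B/\kappa)\,\mathrm{Gap}(u)+6B\xi.$$

### 6.2 Examples

**Lemma 6.** Fix $\xi_0\in(0,1)$. Each of the following problems is calm with $\xi\le\xi_0$.

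1. *Strongly convex costs.* Suppose $\mathcal A$ is convex and $\ell$ is $\kappa$-strongly convex in $a$. Then calmness holds with this $\kappa$ and with $r=\xi=0$.

2. *Power Hamiltonians.* Suppose $H=f(t,x)-\sum_{i=1}^n\beta_i|z_i|^{c_i}/c_i$ arises from the conjugate power costs on $\mathcal A=\mathbb R^n$, as in (1). If $c_i>2$, suppose that $|z_i^\star|\le\bar z$, and restrict the deployed actions to $|a_i|\le\beta_i\bar z^{c_i-1}$. This does not increase the gap. One may take $1/\kappa=\max_i\omega_i$, where
$$\omega_i=\begin{cases}(2\beta_i)^{\frac1{c_i-1}}\big(8nT\log(1/\xi_0)\big)^{\frac{2-c_i}{2(c_i-1)}},&c_i\le2,\\[2pt] \beta_i(c_i-1)\bar z^{c_i-2},&c_i>2.\end{cases}$$

3. *Bang-bang control with a margin.* Suppose $\mathcal A=[-1,1]^k$ and $\ell$ does not depend on $a$. Suppose also that, for some $m>0$, all $t$ and all $s>0$,
$$\mathbb E^\star\Big[\int_t^T\#\{i:|z_i^\star|\le s\}\,dt'\ \Big|\ \mathcal F_t\Big]\le ms.$$
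One may take $1/\kappa=128\,m\log^2(3/\xi_0)$.

Part 1, Corollary 5 and Lemma 2 together give (3).

### 6.3 A converse

**Theorem 7.** Let $\mathcal A$ be compact and let $\ell=\ell(a)$. Fix constants $r,\kappa,B,T>0$. Suppose that some $z,z'$ satisfy
$$|\alpha(z)-\alpha(z')|>r+|z-z'|/\kappa.$$
Then there is a problem with this running cost, horizon at most $T$, and a fallback with $\bar V-u^\star\le B$ everywhere, in which some candidate $u$ has $R_u^-\equiv0$ and
$$\mathrm{Gap}(u)\le\kappa r^2T+Be^{-r^2T/8},\qquad J(\hat a_u)-J^\star\ge B/2-\mathrm{Gap}(u).$$

For $B\ge e\kappa$ and $r^2T=8\log(B/\kappa)$, the ratio of suboptimality to excess loss is therefore at least
$$\frac{B}{18\kappa\log(B/\kappa)}-1.$$
Conversely, suppose no such pair exists when $r^2T=1/(8\log(1/\xi_0))$. Then Theorem 4 gives the ratio $O(1+B/\kappa)$, up to an additive error $O(B\xi_0)$.

Thus the worst-case constant is determined by the Lipschitz constant of $\alpha$ above the scale $T^{-1/2}$, up to logarithms in the constant and in the scale. For bang-bang control, $\kappa$ can be taken arbitrarily small with $r=\sqrt k$. Without a margin, the constant is then exponential in $kT$.

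## 7 Bounding the Gap from Collocation Points

Let $(t_i,x_i)_{i\le N}$ be independent draws from $\mu$. The two upper bounds below hold in the general setting of Section 3. Either can be combined with Theorem 3 or Theorem 4.

### 7.1 Finite classes

**Theorem 8.** Let $\mathcal U$ be a finite class with $R_u^-\le K$ for all $u\in\mathcal U$, and let $\lambda\ge4C_\infty$. Let $\hat u$ minimize $-\rho(u)+\frac\lambda N\sum_iR_u^-(t_i,x_i)$ over $\mathcal U$. With probability at least $1-\delta$,
$$\mathrm{Gap}(\hat u)\le\min_{u\in\mathcal U}\big\{J^\star-\rho(u)+2\lambda\|R_u^-\|_{L^1(\mu)}\big\}+\frac{2\lambda K\log(2|\mathcal U|/\delta)}{N}.$$

For neural networks in finite precision, $\log|\mathcal U|$ is at most the number of parameter bits.

### 7.2 Linear and kernel models

Suppose the candidates are $u_\theta=\langle\theta,\phi\rangle$, with $\theta$ in a Hilbert space. Assume that $\mathcal A$ is compact, that $\mathcal D^au_\theta=\langle\theta,\psi(t,x,a)\rangle$, and that $\|\phi\|,\|\psi\|\le G$. Draw independent $x_i^0\sim\rho$ and set
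$$f_i(\theta)=-u_\theta(0,x_i^0)+\lambda R_{u_\theta}^-(t_i,x_i)^2.$$
Starting from $\theta_1=0$, take one subgradient step on each $f_i$, with step size $1/(8\lambda G^2)$. Let $\bar\theta$ be the average of $\theta_1,\dots,\theta_N$.

**Theorem 9.** For every $\theta$,
$$\mathbb E\,\mathrm{Gap}(u_{\bar\theta})\le J^\star-\rho(u_\theta)+\lambda\|R_{u_\theta}^-\|^2_{L^2(\mu)}+\frac{4\lambda G^2\|\theta\|^2}{N}+\frac{3C_2^2}{\lambda}.$$
If $u^\star=u_\theta$ with $\|\theta\|\le\Lambda$, then $\lambda=C_2\sqrt N/(G\Lambda)$ gives $\mathbb E\,\mathrm{Gap}(u_{\bar\theta})\le7C_2G\Lambda/\sqrt N$.

In the setting of (3), expected suboptimality $\epsilon$ is therefore reached in
$$O\big((1+B/\kappa)^2C_2^2G^2\Lambda^2/\epsilon^2\big)$$
steps. Each step needs one minimization over actions and no simulation. The model only has to approximate $u^\star$ and its derivatives, under $\mu$ and $\rho$. It need not represent the value of any other control.

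### 7.3 Optimality of the rates

**Theorem 10.** Let $1\le d\le N$ and $0<\beta\le1/d$. There are $2^d$ problems of the form (6), differing only in $g$, and a common $\mu$, with the following properties.

- The quantities $T,B,\kappa,K,G$ are absolute constants, and $r=0$.
- The solutions form a class of size $2^d$, and lie in a linear model with $\Lambda=\sqrt d$.
- The coverage satisfies $C_\infty=O(1+\beta N)$ and $C_2=O(1+\beta\sqrt{dN})$.

Every method that observes $g$ only at the $N$ collocation points has expected suboptimality $\Omega(d\beta)$ on one of these problems.

Taking $\beta=C/N$ or $\beta=C/\sqrt{dN}$, with $C\ge1$, matches the rates $C_\infty\log|\mathcal U|/N$ and $C_2\Lambda/\sqrt N$, respectively.

# Appendices

## A Related Work

**Neural solvers for HJB equations.** Recent work treats verifiable error bounds [Liu26], convergence on unbounded domains [Nak26], inexact minimization of the Hamiltonian [Err26], and wrong solutions with small residual [Jim+26]. Methods based on backward SDEs or path-space divergences [HJE18, NR21] train on simulated paths, whereas (2) uses isolated points.

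**Bounds under two occupancies.** The classical verification argument bounds suboptimality by the residual under both the optimal and the learned occupancy; see [XJ20] for discrete time. That bound is dimension-free, but it requires coverage or simulation of each learned controller. Theorem 4 dispenses with the second occupancy.

**Techniques.** Maximizing over subsolutions also underlies sum-of-squares control [LHPT08]. A related conservative penalty appears in [KZTL20]. Theorem 3(c) uses the stopping argument behind the weak-type inequality for martingale square functions [Bur66]. Changing measure on whole trajectories to avoid compounding errors is familiar from imitation learning [FBM24]. Theorem 9 uses the self-bounding argument of [SST10].

## B Proofs in Section 4

**Proof of Theorem 1.** Let $\mathrm{sp}(y)=\log(1+e^y)$. For $\theta\in\mathcal A$ and $c\in\mathbb R$, define
$$y(t,x)=\theta\cdot x-\tfrac12|\theta|^2t+c,\qquad \Phi=1+e^y,\qquad u=-\log\Phi.$$

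*Step 1: the residual.* The vector $-\nabla u=\theta e^y/(1+e^y)$ lies in $\mathcal A$, so it is the greedy action. For $t<1$,
$$R_u=\partial_tu+\tfrac12\Delta u-\tfrac12|\nabla u|^2=-\frac{\partial_t\Phi+\frac12\Delta\Phi}{\Phi}=0.$$
At the terminal time, $R_u(1,x)=\mathrm{sp}(y(1,x))$.

*Step 2: the cost.* The feedback is $\nabla\log\Phi$. By Girsanov's theorem, its path law has density $\Phi(1,X_1)/\Phi(0,0)$ with respect to Wiener measure. This law is a mixture of Brownian motion and Brownian motion with drift $\theta$. The second component has weight $\pi=e^c/(1+e^c)$.

Itô's formula gives $J(a_u)=u(0,0)+\mathbb E\,\mathrm{sp}(y(1,X_1))$. Using $\mathrm{sp}(y)\ge\max\{y,0\}$, we obtain
$$J(a_u)\ge-\mathrm{sp}(c)+\pi\big(c+\tfrac12|\theta|^2\big)\ge\tfrac\pi2|\theta|^2-\log2. \tag{7}$$
The last step holds because $\mathrm{sp}(c)-\pi c$ is the binary entropy of $\pi$.

*Step 3: the direction.* Let $\varepsilon$ be uniform on $\{\pm1\}^n$. For $|x|\le\gamma\sqrt n$, Hoeffding's inequality gives $\mathbb P(\varepsilon\cdot x>\sqrt2\gamma n)\le e^{-n}$. Averaging over $\mu$, some fixed $\varepsilon$ satisfies $\mu(\varepsilon\cdot x>\sqrt2\gamma n)\le2e^{-n}$.

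Let $u_{\rm bad}$ be the function above with $\theta=4\gamma\varepsilon$ and $c=n$. Then $u_{\rm bad}(0,0)\le-n$. By (7), its feedback costs at least $4\gamma^2n-\log2\ge3\gamma^2n$. Whenever $\varepsilon\cdot x\le\sqrt2\gamma n$,
$$y(1,x)\le(4\sqrt2-8)\gamma^2n+n\le-n,$$
and hence $|R_{u_{\rm bad}}(1,x)|\le e^{-n}$.

Finally, take $u_{\rm good}\equiv2e^{-n}$. Its feedback and its interior residual are zero, and its terminal residual is $-2e^{-n}$. A union bound over the $N$ points finishes the proof. ∎

**The guard is needed for unbounded costs.** Take $n=1$, $\mathcal A=\mathbb R$ and $\theta=e^{-c}$ above, and let $c\to-\infty$. Since $R_u^-\equiv0$, we have $\mathrm{Gap}(u)=\mathrm{sp}(c)\to0$. By (7), $J(a_u)\to\infty$.

## C Proofs in Section 5

**Proof of Lemma 2.** We have $\mathcal L(u^\star)=-J^\star$, and Hölder's inequality gives $d^\star(R_u^-)\le C_q\|R_u^-\|_{L^p(\mu)}$. This proves the first claim. For (5), use $2C_2x\le\lambda x^2+C_2^2/\lambda$. ∎

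**Proof of Theorem 3.** We may assume $d^\star(R_u^-)<\infty$, since otherwise the gap is infinite. Write $h_t=h(t,X_t)$, and define the continuous processes
$$M_t=h_t+\int_0^t(R_u+A_u)\,dt',\qquad Q_t=|h_t|+\int_0^t(|R_u|+A_u)\,dt'.$$

*Step 1: $M$ is a martingale.* Since $\ell(\cdot,a^\star)+\mathcal D^{a^\star}u^\star=0$, we have $\mathcal D^{a^\star}h=-(R_u+A_u)$. By Itô's formula, $M$ is a local martingale under $\mathbb P^\star$, with
$$\langle M\rangle_t=\int_0^t|\sigma_\star^\top\nabla h|^2\,dt'.$$
It is bounded below by the integrable variable $-\sup_t|h_t|-\int_0^TR_u^-\,dt$, so it is a supermartingale. In particular $M_T$ is integrable, and therefore so is $\int_0^T(R_u^++A_u)\,dt$. It follows that $\sup_t|M_t|$ is integrable, and $M$ is a martingale.

*Step 2: part (a).* We have $h_T=R_u(T,X_T)$. The identity $\mathbb E^\star M_0=\mathbb E^\star M_T$ thus reads
$$J^\star-\rho(u)=d^\star(R_u)+\mathbb E^\star\int_0^TA_u\,dt.$$
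Adding $2d^\star(R_u^-)$ to both sides proves (a). Equivalently, $\mathrm{Gap}(u)=\mathbb E^\star Q_T$.

*Step 3: part (b).* For any stopping time $S\le T$, optional stopping gives
$$h_S=\mathbb E^\star\Big[h_T+\int_S^T(R_u+A_u)\,dt\ \Big|\ \mathcal F_S\Big].$$
Hence $Q_S\le\mathbb E^\star[Q_T\mid\mathcal F_S]$, and
$$\mathbb E^\star Q_S\le\mathrm{Gap}(u). \tag{8}$$
Taking $S=t$ gives the first claim. For the second, take the first time at which $|h_t|\ge s$, capped at $T$, and apply Markov's inequality.

*Step 4: part (c).* Let $S=\inf\{t:|M_t|\ge s\}\wedge T$. Since $|M|\le Q$, inequality (8) gives $\mathbb E^\star|M_S|\le\mathrm{Gap}(u)$. Consequently $\mathbb P^\star(S<T)\le\mathrm{Gap}(u)/s$.

If $|M_0|\ge s$, then $S=0$. Otherwise the stopped martingale is bounded by $s$. Therefore
$$\mathbb E^\star\langle M\rangle_S\le\mathbb E^\star\big[M_S^2\mathbf 1\{|M_0|<s\}\big]\le s\,\mathrm{Gap}(u).$$
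The claim follows from $\min\{s^2,\langle M\rangle_T\}\le\langle M\rangle_S+s^2\mathbf 1\{S<T\}$. ∎

## D Proofs in Section 6

**Proof of Theorem 4.** Write $\Gamma=\mathrm{Gap}(u)$, which we may assume is finite. On the probability space of the optimal process, define
$$\delta_t=(a_u-a^\star)(t,X_t)\mathbf 1\{t\le\tau\},\qquad L_t=\exp\Big(\int_0^t\delta\cdot dW-\frac12\int_0^t|\delta|^2\,dt'\Big).$$
Up to time $\tau$ the state lies in $\bar O$, so $a_u$ and $z_u$ are bounded there. We also have $\int_0^T|\delta|^2\,dt<\infty$ almost surely, as part of the meaning of a weak solution of (6).

The guarded process is well defined up to $\tau$, uniquely in law, by a bounded Girsanov transformation of the uncontrolled equation. Denote its law by $\hat{\mathbb P}$.

*Step 1: reduce the cost to a nonnegative variable.* Define
$$Z=\begin{cases}Y_\tau,&\tau<T,\\ \int_0^TR_u^+\,dt+R_u^+(T,X_T),&\tau=T.\end{cases}$$
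Since $a_u$ is greedy, $\ell+\mathcal D^{a_u}u=R_u$. Itô's formula up to $\tau$ gives
$$\hat{\mathbb E}\Big[\int_0^\tau\ell\,dt+u(\tau,X_\tau)\Big]=\rho(u)+\hat{\mathbb E}\int_0^\tau R_u\,dt.$$
The expected cost after $\tau$ is at most $\bar V(\tau,X_\tau)$ when $\tau<T$, and equals $g(X_T)$ when $\tau=T$. Hence $J(\hat a_u)\le\rho(u)+\hat{\mathbb E}Z$. Theorem 3(b) gives $\rho(u)-J^\star\le\Gamma$, so
$$J(\hat a_u)-J^\star\le\Gamma+\hat{\mathbb E}Z. \tag{9}$$
Moreover $0\le Z\le Y_\tau$, because $\bar V(T,\cdot)\ge g$. By continuity of $Y$, we have $Z\le2B$ whenever $\tau>0$.

*Step 2: bound $Z$ under the optimal law.* For $t\le\tau$ we have $(\bar V-u)^+\le B+|h_t|$, so $Y_t\le Q_t+B$. There are three cases.

- If $\tau=T$, then $Z\le Q_T$.
- If $\tau<T$ and $Y_\tau\ge2B$, then $Q_\tau\ge B$, and so $Z\le2Q_\tau$.
- Otherwise $X$ has left $O$, and $Z\le Q_\tau+B$.

By (8),
$$\mathbb E^\star Z\le2\Gamma+B\,\mathbb P^\star(X\text{ leaves }O). \tag{10}$$

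*Step 3: change the measure.* Let $\zeta=\inf\{t:L_t\ge e\}$, with $\inf\emptyset=\infty$. The stopped process $L_{t\wedge\zeta}$ is a bounded martingale. Under the measure $L_{\tau\wedge\zeta}\,\mathbb P^\star$, Girsanov's theorem shows that $X$ follows $a_u$ up to $\tau\wedge\zeta$. Continue it with the guarded control after that time. By uniqueness in law, the resulting process has law $\hat{\mathbb P}$.

On $\{\tau<\zeta\}$, the variable $Z$ is determined by time $\tau\wedge\zeta$, and $L_\tau\le e$. On $\{\zeta\le\tau\}$ we have $L_\zeta=e$ and $\tau>0$, so $Z\le2B$. Therefore
$$\hat{\mathbb E}Z\le e\,\mathbb E^\star Z+2eB\,\mathbb P^\star(\zeta\le\tau)\le e\,\mathbb E^\star Z+2eB\,\mathbb P^\star\Big(\sup_t\int_0^t\delta\cdot dW\ge1\Big). \tag{11}$$

*Step 4: bound the last probability.* Let $\delta'$ be the projection of $\delta$ onto the ball of radius $r(t,X_t)$, and let $\delta''=\delta-\delta'$. Calmness gives $|\delta''|\le|z_u-z^\star|/\kappa$. Put $I'=\int\delta'\cdot dW$ and $I''=\int\delta''\cdot dW$.

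The exponential martingale inequality gives
$$\mathbb P^\star\big(\sup I'\ge\tfrac12,\ \langle I'\rangle_T\le v\big)\le e^{-1/(8v)}.$$
Since $\langle I'\rangle_T\le\int_0^T r^2\,dt$, it follows that $\mathbb P^\star(\sup I'\ge\frac12)\le\xi$.

Next, stop $I''$ when its quadratic variation reaches $1/4$. Doob's and Markov's inequalities give
$$\mathbb P^\star\big(\sup I''\ge\tfrac12\big)\le4\,\mathbb E^\star\big[\langle I''\rangle_T\wedge\tfrac14\big]+\mathbb P^\star\big(\langle I''\rangle_T\ge\tfrac14\big)\le8\,\mathbb E^\star\big[\langle I''\rangle_T\wedge\tfrac14\big].$$
We have $\langle I''\rangle_T\le\langle M\rangle_T/\kappa^2$. By Theorem 3(c) with $s=\kappa/2$, the right-hand side is at most $8\Gamma/\kappa$.

Combining these bounds with (9)–(11),
$$J(\hat a_u)-J^\star\le\Big(1+2e+\frac{16eB}\kappa\Big)\Gamma+2eB\xi+eB\,\mathbb P^\star(X\text{ leaves }O).$$
This implies the stated constants. ∎

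**Proof of Corollary 5.** The feedback $a_u$ is bounded, so it has a global weak solution by Girsanov's theorem. Use $a_u$ as its own fallback, with $\bar V\equiv B$. Then $\hat a_u=a_u$. Since $u^\star\ge0$, we have $\bar V-u^\star\le B$ everywhere. Apply Theorem 4 and let $O$ increase to $\mathbb R^n$. ∎

**Proof of Lemma 6.**

*Part 1.* Adding the strong convexity inequalities at the two minimizers gives
$$\kappa|\alpha(z)-\alpha(z')|^2\le(z-z')\cdot(\alpha(z')-\alpha(z)).$$
Thus $\alpha$ is $1/\kappa$-Lipschitz in $z$. Take $r=0$ and let $v\to0$.

*Part 2.* Restricting $\mathcal A$ to a subset that contains all optimal actions preserves $u^\star$ and $d^\star$. It can only increase $R_u$, so it cannot increase the gap.

The unrestricted minimizer is $\alpha_i(z)=-\beta_i\operatorname{sgn}(z_i)|z_i|^{c_i-1}$. If $c_i>2$, the restriction replaces $|z_i|$ by $\min\{|z_i|,\bar z\}$, which makes $\alpha_i$ an $\omega_i$-Lipschitz function. If $c_i\le2$, then for every $s>0$,
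$$|\alpha_i(z)-\alpha_i(z')|\le2\beta_i|z_i-z_i'|^{c_i-1}\le2\beta_is^{c_i-1}+2\beta_is^{c_i-2}|z_i-z_i'|.$$
Choose $s$ so that the first term equals $r_0=(8nT\log(1/\xi_0))^{-1/2}$. The coefficient in the second term is then $\omega_i$. Thus calmness holds with $r=r_0\sqrt n$. Taking $v=r^2T$ gives $\xi\le\xi_0$.

*Part 3.* Here $\alpha_i(z)=-\operatorname{sgn}(z_i)$. For every $s>0$,
$$|\alpha_i(z)-a_i^\star|\le2\cdot\mathbf 1\{|z_i^\star|\le s\}+2|z_i-z_i^\star|/s.$$
Calmness therefore holds with $r^2=4\#\{i:|z_i^\star|\le s\}$ and $\kappa=s/2$.

Let $I=\int_0^Tr^2\,dt$. Write $I^j$ as $j!$ times an integral over ordered times, and condition successively, as in Khasminskii's lemma. This gives $\mathbb E^\star I^j\le j!(4ms)^j$, and hence $\mathbb E^\star e^{I/(8ms)}\le2$. Taking $v=\sqrt{ms}$ yields $\xi\le3e^{-1/(8\sqrt{ms})}$. Choose $s=1/(64m\log^2(3/\xi_0))$. ∎

**Proof of Theorem 7.** Set
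$$a=\alpha(z),\quad a'=\alpha(z'),\quad D=|a-a'|,\quad \nu=(a-a')/D.$$
By assumption, $D>r$ and $|z-z'|<\kappa D$. Use the dynamics $dX_t=a_t\,dt+dW_t$ with $X_0=0$, and the horizon $T'=r^2T/D^2<T$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-DT'/2]$ and $1$ on $[0,\infty)$. Define
$$g(x)=z\cdot x+B\chi\big(\nu\cdot(x-aT')\big),\qquad u(t,x)=z\cdot x+H(z)(T'-t).$$
The equation for $u^\star-u$ is a uniformly parabolic HJB equation with compact action set and smooth bounded data. It has a bounded classical solution [FS06, Section IV.4], so Assumption 1 holds.

The interior residual of $u$ is zero, and its terminal residual is $B\chi\ge0$. Hence $u\le u^\star$ and $\mathrm{Gap}(u)=J^\star-u(0,0)$. The feedback of $u$ is the constant $a$. Use the same constant as the fallback, with $\bar V=u+B$. Then
$$J(\hat a_u)-u(0,0)=B\,\mathbb E\chi(\nu\cdot W_{T'})\ge B/2,$$
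which is the second claim.

For the first claim, optimality of $a'$ at $z'$ gives
$$\ell(a')+a'\cdot z-H(z)\le(a'-a)\cdot(z-z')\le\kappa D^2.$$
Comparing $J^\star$ with the cost of the constant control $a'$, we obtain
$$\mathrm{Gap}(u)\le\kappa D^2T'+B\,\mathbb P(\nu\cdot W_{T'}>DT'/2)\le\kappa r^2T+Be^{-r^2T/8}.\qquad∎$$

## E Proofs in Section 7

**Proof of Theorem 8.** Let $m_u$ and $\hat m_u$ be the population and sample means of $R_u^-$. Put $\eta=K\log(2|\mathcal U|/\delta)/N$.

On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Chernoff's method and a union bound therefore give, with probability at least $1-\delta$ and for all $u\in\mathcal U$,
$$m_u/2\le\hat m_u+\eta,\qquad \hat m_u\le2m_u+\eta.$$
On this event, since $2C_\infty\le\lambda/2$, every $u\in\mathcal U$ satisfies
$$\begin{aligned}\mathrm{Gap}(\hat u)&\le J^\star-\rho(\hat u)+\lambda\hat m_{\hat u}+\lambda\eta\\&\le J^\star-\rho(u)+\lambda\hat m_u+\lambda\eta\\&\le J^\star-\rho(u)+2\lambda m_u+2\lambda\eta.\qquad∎\end{aligned}$$

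**Proof of Theorem 9.** At each point, the map $\theta\mapsto R_{u_\theta}^-$ is nonnegative, convex and $G$-Lipschitz. Thus $f_i$ is convex. Write $y_i=R^-_{u_{\theta_i}}(t_i,x_i)$. The subgradient $g_i$ used in step $i$ satisfies
$$\|g_i\|^2\le(G+2\lambda Gy_i)^2\le2G^2+8\lambda^2G^2y_i^2.$$
Let $\eta=1/(8\lambda G^2)$. Convexity and telescoping of $\|\theta_i-\theta\|^2$ give
$$\sum_i\big(f_i(\theta_i)-f_i(\theta)\big)\le\frac{\|\theta\|^2}{2\eta}+\frac\eta2\sum_i\|g_i\|^2\le4\lambda G^2\|\theta\|^2+\frac N{8\lambda}+\frac\lambda2\sum_iy_i^2.$$
We may assume $R_{u_\theta}^-\in L^2(\mu)$. The Lipschitz property then makes all iterates square-integrable, by induction.

Move the last sum to the left and take expectations. Each $\theta_i$ is independent of the $i$-th sample, so Jensen's inequality gives
$$\mathbb E\Big[-\rho(u_{\bar\theta})+\frac\lambda2\|R^-_{u_{\bar\theta}}\|_{L^2(\mu)}^2\Big]\le-\rho(u_\theta)+\lambda\|R_{u_\theta}^-\|_{L^2(\mu)}^2+\frac{4\lambda G^2\|\theta\|^2}N+\frac1{8\lambda}.$$
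Apply (5) with $\lambda/2$ in place of $\lambda$, and use $C_2\ge1$. ∎

**Proof of Theorem 10.**

*Construction.* The state is $(y,x)\in\mathbb R^2$, with $dy=0$ and $dx=a\,dt+dW$. Take $T=1$, $\mathcal A=[-1,1]$ and $\ell=a^2/2$. Initially $x=0$. The coordinate $y$ equals each $j\in\{1,\dots,d\}$ with probability $\beta$, and equals $0$ otherwise.

Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. For $\varepsilon\in\{\pm1\}^d$, set
$$g_\varepsilon=\sum_j\varepsilon_j\chi(y-j)\sin x,\qquad \phi_{j,\pm}=-\log\mathbb E\exp\big(\mp\chi(y-j)\sin(x+W_{1-t})\big).$$
We have $|\partial_x\phi_{j,\pm}|\le1$, and features with different $j$ have disjoint supports. The computation in Step 1 of Appendix B shows that $u^\star_\varepsilon=\sum_j\phi_{j,\varepsilon_j}$.

At most two features are nonzero at any point, and their relevant derivatives are bounded. Hence $G=O(1)$ and $\Lambda=\sqrt d$. Also $K=2$ and $\kappa=1$. The fallback $a=0$ with $\bar V=1$ gives $B=2$.

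*Coverage.* Under $\mu$, let each $j\ge1$ have probability $1/(2N)$, and give the remaining mass to $y=0$. Given $y$, draw $(t,x)$ from the normalized occupancy of Brownian motion.

Given $y$, the optimal path law has density $e^{-g_\varepsilon}/\mathbb Ee^{-g_\varepsilon}\le e^2$ with respect to Wiener measure. Thus $w\le4e^2\beta N$ for $y\ge1$, and $w\le4e^2$ for $y=0$. Both coverage bounds follow.

*The lower bound.* Draw $\varepsilon$ uniformly. Each $j\ge1$ is absent from the sample with probability $(1-\frac1{2N})^N\ge\frac12$. In that case $\varepsilon_j$ is independent of the returned control, so the expected cost from $(j,0)$ is nonnegative.

The optimal cost from $(j,0)$ is $-c_0$, where $c_0=\log\mathbb Ee^{\sin W_1}>0$. The suboptimality from every other initial state is nonnegative. The expected suboptimality is therefore at least $c_0d\beta/2$. ∎

## F Limitations and Future Work

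The guarantees require coverage of the optimal trajectories. Theorem 10 shows that this dependence is unavoidable for fixed collocation, but a generic distribution can have a coverage coefficient exponential in $n$. The problem constants $B$, $\kappa$, $G$ and $\Lambda$ may also depend on $n$.

The minimum of the loss is the unknown number $-J^\star$. Our results therefore justify minimizing the loss, but its value alone does not certify a candidate. The optimization guarantee covers linear and kernel models, and does not address training deep networks.

Finally, Theorem 4 needs a classical solution and noise in the controlled directions. Closed-loop bounds of the same kind for deterministic dynamics, controlled volatility and differential games remain open.
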